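# The Price of Ranking Multi-Class Data: Sharp Bounds and Pairwise Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** With three or more ordered classes, a scoring function whose ROC surface dominates all others exists only under a monotone likelihood ratio condition. We quantify what a single score can achieve when no condition is imposed. The benchmark is the volume $I$ under the ROC surface of the ideal observer, who may use any classifier. For three classes, an explicit aggregation of the three optimal bipartite rankings always has a volume under its ROC surface (VUS) of at least $I/2$. When $I\ge 1/2$, its VUS is at least $(1-\sqrt{(1-I)/2})^2$, and no method can guarantee more. For $K$ classes, we find the sharp asymptotics of the best guarantee in three regimes: $I\to1$ with $K$ fixed, $K\to\infty$ with $I$ fixed, and $I$ exponentially small in $K$. In the second regime the guarantee is $(1-c/2+o(1))^K$, where $(1-c)e^c=I^2$.

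## 1 Introduction

A diagnostic index or a relevance score compresses an observation into one number. With two classes this costs nothing: by the Neyman–Pearson lemma, thresholding the likelihood ratio matches every classifier. With more classes, ROC analysis has developed along two lines. One studies a scalar marker cut at several thresholds ([Scu96], [NY04]). The other studies an ideal observer, who uses the whole vector of likelihoods ([HF08], [FHLW26]). Both summarize performance by a volume.

Clémençon, Robbiano and Vayatis [CRV11] identified the situation in which a score loses nothing. A score with a dominating ROC surface exists if and only if the likelihood ratios are monotone along a common order. Under a strict form of this condition, they also gave a consistent way of aggregating bipartite rankings. The condition is demanding, since it confines the posterior probabilities to a curve in the simplex. For Gaussian classes with a common covariance, it forces the means to be collinear. Later work describes optimal scores for pairwise risks under conditions on the costs [UL15], or maximizes the VUS over linear scores [KXCT13]. These results do not say how much is lost by using a score at all, or what bipartite rankings can deliver when they truly conflict.

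We address both questions. The only distribution-free comparison we know of follows from a classical argument that places a convex body between a box and a simplex, used for instance in [KK95]. It shows that the best score keeps a fraction $K!/K^K$ of the ideal volume, which is $2/9$ for three classes. We prove that the right constant is $1/2$, and we find the exact guarantee for every ideal volume in $[1/2,1]$. Both are achieved by aggregating bipartite rankings, so that on this range the pairwise reduction is as good, in the worst case, as optimizing over all scores. For more classes we obtain sharp asymptotic formulas. They show, for example, that an ideal volume of $0.99$ is compatible with every score having a VUS of at most $0.91^K$ for large $K$, and that $0.91$ cannot be replaced by $0.90$.

Section 2 fixes the notation and states the problem. Section 3 describes the aggregation procedure and its guarantee. Section 4 treats an arbitrary number of classes, and Section 5 gives numerical values. The proofs are in the Appendix.

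## 2 Background and Preliminaries

### 2.1 Probabilistic setup

Let $F_1,\dots,F_K$ be probability distributions on a space $\mathcal X$, with densities $\phi_k$ with respect to $\mu=K^{-1}\sum_kF_k$. Let $X_k\sim F_k$ be independent. Scores and classifiers may be randomized: we append independent uniform variables to each observation. Ties are broken at random, which agrees with the convention of [CRV11]. For a score $s:\mathcal X\to\mathbb R$, set
$$\mathrm{VUS}(s)=\mathbb P\{s(X_1)<\dots<s(X_K)\},\qquad \mathrm{VUS}^*=\sup_s\mathrm{VUS}(s).$$
The first quantity is the volume under the ROC surface of $s$ [Scu96].

After ties are broken, any score can be replaced by its rank $R$, which is uniform on $[0,1]$ under $\mu$. For $k<l$, a rank $R$ maximizes the AUC for the pair $(F_k,F_l)$ if and only if, for almost all $(z,z')$,
$$R(z)<R(z')\ \Longrightarrow\ \phi_k(z)\phi_l(z')\ge\phi_k(z')\phi_l(z).\tag{1}$$
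We then call it *optimal for $(k,l)$*. We also write $\tau_{kl}=\int\min(\phi_k,\phi_l)\,d\mu$.

### 2.2 The ideal observer

Let $\mathcal N$ be the set of $y\in[0,1]^K$ for which some classifier $C$ satisfies $\mathbb P\{C(X_k)=k\}\ge y_k$ for all $k$. It is convex and compact, with support function $\theta\mapsto\int\max(0,\max_k\theta_k\phi_k)\,d\mu$. The *ideal volume* is $I=\mathrm{Vol}(\mathcal N)$.

The next identity is known: see [HF08] for three classes and [FHLW26] in general. A short proof is included in the Appendix.

**Proposition 2.1.** (Forced choice) *We have*
$$I=\frac1{K!}\int\max_{\sigma}\prod_{k=1}^K\phi_k(z_{\sigma(k)})\;\mu(dz_1)\cdots\mu(dz_K),\tag{2}$$
*where $\sigma$ ranges over permutations.*

Thus $I$ is the best probability of recovering all labels from a shuffled copy of $(X_1,\dots,X_K)$. Sorting by a score is one way to guess the labels, so $\mathrm{VUS}^*\le I$. Equality holds when one rank satisfies (1) for all pairs, which is the monotone case of [CRV11]. Deleting classes projects $\mathcal N$ and cannot decrease $I$. In particular, $I$ is at most the optimal AUC of each pair.

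### 2.3 Statement of the problem

**Definition 2.2.** (Ranking guarantee) For $v\in(0,1]$, let $\psi_K(v)$ be the infimum of $\mathrm{VUS}^*$ over all $K$-class problems with $I\ge v$.

**Example 2.3.** Let $F_1$ and $F_3$ each give mass $\delta$ to a common point, and let the three classes be otherwise disjoint. Then $\mathcal N=\{y\in[0,1]^3:y_1+y_3\le2-\delta\}$, so $I=1-\delta^2/2$. Given $s(X_2)$, the events $s(X_1)<s(X_2)$ and $s(X_3)>s(X_2)$ are independent, and their probabilities sum to at most $2-\delta$. Hence $\mathrm{VUS}^*\le(1-\delta/2)^2$.

## 3 Three Classes: Aggregating Bipartite Rankings

### 3.1 The procedure

The ranking for the two extreme classes decides which of the other two rankings is consulted.

> **Split aggregation**
>
> **Input.** Ranks $R_{12},R_{23},R_{13}$ for the three bipartite problems.
>
> 1. **Splitting.** For $t\in[0,1]$, let $L_t=\{R_{13}\le t\}$ and $U_t=\{R_{13}>t\}$.
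> 2. **Ordering.** Set $s_t=R_{12}$ on $L_t$ and $s_t=1+R_{23}$ on $U_t$.
> 3. **Tuning.** Choose $t$ to maximize $\mathrm{VUS}(s_t)$.

This architecture is that of a decision DAG [PCS00], which was adapted to multipartite ranking in [QMLC10]. Our contribution is its analysis. The map $t\mapsto\mathrm{VUS}(s_t)$ is 3-Lipschitz, so the last step can be approximated by a grid search on a validation sample.

### 3.2 Main result

Define
$$\psi(v)=\begin{cases}v/2,&v\le1/2,\\[2pt] \big(1-\sqrt{(1-v)/2}\,\big)^2,&v\ge1/2.\end{cases}$$

**Theorem 3.1.** (Three classes) *Let $F_1,F_2,F_3$ be arbitrary, and let each $R_{kl}$ be optimal for $(k,l)$. Then*
$$\max_t\mathrm{VUS}(s_t)\ \ge\ \psi(I)\ \ge\ I/2 .$$
*Moreover, $\psi_3(v)=\psi(v)$ for every $v\in[1/2,1]$. The minimum of $\mathrm{VUS}^*/I$ over all three-class problems is exactly $1/2$.*

The guarantee passes to consistent bipartite learners, with no monotonicity or noise condition.

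**Corollary 3.2.** *If $R^n_{12},R^n_{23},R^n_{13}$ have AUCs converging to the optimal values, then the corresponding split scores satisfy $\liminf_n\max_t\mathrm{VUS}(s^n_t)\ge\psi(I)$.*

**Remark 3.3.** (The monotone case) If the three optimal ranks coincide, every $s_t$ induces their common order and has VUS equal to $I$.

**Remark 3.4.** (Small ideal volumes) We have not determined $\psi_3$ on $(1/6,1/2)$. There,
$$\max(1/6,\,v/2)\le\psi_3(v)\le1/8+v/4.$$
For the upper bound, take $F_1=F_3$ and $F_2=(1-q)F_1+qF$ with $F$ singular to $F_1$. Then $I=1/6+q/3$ and $\mathrm{VUS}^*\le(1-q)/6+q/4$.

## 4 An Arbitrary Number of Classes

### 4.1 Nearly separable classes

The square-root loss of Theorem 3.1 persists for every $K$.

**Theorem 4.1.** (High accuracy) *For fixed $K\ge3$, as $\varepsilon\to0$,*
$$1-\psi_K(1-\varepsilon)=\sqrt{(K-1)(K-2)\,\varepsilon}+O(\varepsilon).$$

The score that achieves this again splits the space. It uses $K-1$ regions and orders the $k$-th by an optimal rank for $(k,k+1)$.

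### 4.2 Many classes

When $K$ is large, the best VUS can be exponentially small even though the ideal observer nearly always succeeds.

**Theorem 4.2.** (Fixed ideal volume) *Let $v\in(0,1)$, and let $c\in(0,1)$ solve $(1-c)e^c=v^2$. Then*
$$\lim_{K\to\infty}\psi_K(v)^{1/K}=1-c/2.$$

As $v$ decreases to $0$, the limit decreases to $1/2$. Smaller rates require an exponentially small ideal volume. Set
$$\Phi(a)=\inf_{\theta>0}\ e^{\theta a}\,\frac{1-e^{-\theta}}{\theta}.$$
For $a\le1/2$, $\log\Phi(a)$ is the largest entropy of a density on $[0,1]$ with mean $a$. The function $\Phi$ is an increasing homeomorphism from $(0,1/2]$ onto $(0,1]$. It satisfies $\Phi(a)\le ea$, and $\Phi(a)\sim ea$ as $a\to0$.

**Theorem 4.3.** (Exponential scale) *Let $u\in(0,1)$. For every $K$ we have $\psi_K(u^K)^{1/K}\ge\Phi^{-1}(u)$, and*
$$\lim_{K\to\infty}\psi_K(u^K)^{1/K}=\Phi^{-1}(u).$$
*In particular, the infimum of $\mathrm{VUS}^*/I$ over all $K$-class problems is $e^{-K+o(K)}$.*

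**Remark 4.4.** (Optimal rules and worst cases) In both theorems, the guarantee is achieved by the classifier that maximizes the product of the $K$ true positive rates. This is Nash's bargaining solution [Nas50]. In the worst cases, the observation is a short random list of labels that contains the true one. These problems are symmetric, so reordering the labels does not help. In Theorem 4.2 the lists have one or two elements. In Theorem 4.3 the number of false labels follows a logarithmic series law, reminiscent of the degree distributions of [LMSS01].

## 5 Numerical Illustration

Table 1 evaluates the formulas of Theorems 3.1 and 4.2. With three classes and an ideal volume of $0.90$, split aggregation always reaches a VUS of $0.60$, and for some distributions no score reaches $0.61$.

**Table 1** Ranking guarantees, rounded to two decimals

| Ideal volume $v$ | 0.50 | 0.75 | 0.90 | 0.99 |
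|---|---|---|---|---|
| $\psi_3(v)$ | 0.25 | 0.42 | 0.60 | 0.86 |
| $\lim_K\psi_K(v)^{1/K}$ | 0.55 | 0.64 | 0.74 | 0.91 |

## 6 Conclusion

Multi-class ranking admits sharp guarantees without likelihood ratio monotonicity. For three classes, one score always keeps half of the ideal volume, and three bipartite rankings with one tuned threshold suffice to build it. For many classes, the loss can be exponential, at rates that we have computed exactly. The value of $\psi_3$ on $(1/6,1/2)$ remains open, as does the exact form of $\psi_K$ for fixed $K\ge4$.

## Appendix – Technical Proofs

### Proof of Proposition 2.1

Both sides are continuous under $L^1$ convergence of $\phi=(\phi_k)$, so we may assume that $\phi$ takes finitely many values. Then $\mathcal N$ is the $\mu$-weighted Minkowski sum of the simplices $\Delta_z=\mathrm{conv}\{0,\phi_1(z)e_1,\dots,\phi_K(z)e_K\}$. It suffices to show that the mixed volume of $\Delta_{z_1},\dots,\Delta_{z_K}$ is $\max_\sigma\prod_k\phi_k(z_{\sigma(k)})/K!$.

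By continuity, assume that the matrix $(\phi_k(z_i))$ is positive. By duality for the assignment problem, its rows and columns can be rescaled so that all entries are at most $1$, with equality along an optimal permutation. Both sides scale in the same way. Each simplex now lies in the standard simplex, and they contain the segments $[0,e_k]$, one each. By monotonicity, their mixed volume is $1/K!$. □

### Proof of Theorem 3.1

Given three points $z_1,z_2,z_3$, write $[ijk]=\phi_1(z_i)\phi_2(z_j)\phi_3(z_k)$. Integrating the largest of these six products over unordered triples gives $I$. Integrating the product selected by a score gives its VUS. We use two different thresholds.

**Part 1: the bound for $I\ge1/2$.**

By continuity, choose $t$ with $F_1(L)=F_3(U)=:p$, where $L=L_t$ and $U=U_t$. Put $q=1-p$, and let $A$ be the optimal AUC for $(1,3)$. We first show that
$$\mathrm{VUS}(s_t)\ge p^2-p(A-I).\tag{3}$$

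For $S\subset\mathcal X$, let
$$A_S=\tfrac12\iint_{S^2}\max\{\phi_1(z)\phi_3(z'),\,\phi_1(z')\phi_3(z)\}\,d\mu\,d\mu .$$
By (1), $A=p^2+A_L+A_U$. Let $I_S$ be the integral (2) with $\phi_2$ replaced by $\phi_2\mathbb 1_S$, so that $I\le I_L+I_U$. Set $m=F_2(U)$ and
$$D_U=\mathbb P\{X_2,X_3\in U,\ R_{23}(X_3)<R_{23}(X_2)\}.$$
Let $T$ be the probability that all three observations lie in $U$ and are correctly ordered. The event $X_2\in U$ contributes
$$V_U=p(pm-D_U)+T$$
to $\mathrm{VUS}(s_t)$.

We split $I_U$ according to the number of points in $U$. Triples with one point in $U$ contribute $mA_L$. With two points in $U$, (1) allows us to give label 1 to the point in $L$, and the contribution is $p(pm-D_U)$.

For three points in $U$, number them by increasing $R_{23}$, so that $[ijk]\ge[ikj]$ when $j<k$. Let $M_j$ be the larger of the two products that give label 2 to $z_j$. Then
$$[132]\le[123],\qquad [231]\le\min(M_1,M_3),\qquad [321]\le\min(M_1,M_2).$$
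So the sum of any two of the $M_j$ is at least $[231]+[321]$, and
$$\max_jM_j\le M_1+M_2+M_3-\big([132]+[231]+[321]\big)+[123].$$
The right side integrates to $mA_U-qD_U+T$.

Adding the three contributions gives $I_U\le mA-D_U+T$. Therefore
$$V_U-pI_U\ge m(p^2-pA)+qT\ge m(p^2-pA).$$
Adding the symmetric inequality for $L$ proves (3).

The set of achievable pairs $(y_1,y_3)$ is convex, has area $A$, and contains $(1,0)$ and $(0,1)$. The point $(p,p)$ lies on its upper boundary, so $p\ge1/2$. If $q>0$, a supporting line there cuts from the unit square a triangle whose legs $b,b'$ satisfy $q/b+q/b'=1$. Its area is at least $2q^2$. Thus, in all cases,
$$I\le A\le1-2q^2 .$$
It follows that $p\ge p_0:=1-\sqrt{(1-I)/2}$ and that
$$\mathrm{VUS}(s_t)\ge g(p):=p^2-p\,\big(1-2(1-p)^2-I\big).$$
Since $g'(p)=6(p-1/2)^2+I-1/2\ge0$, we get $\mathrm{VUS}(s_t)\ge g(p_0)=p_0^2=\psi(I)$.

**Part 2: the bound $I/2$.**

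*Step 1: a balanced threshold.* For any $t$, define $D_U$ as above and
$$D_L=\mathbb P\{X_1,X_2\in L_t,\ R_{12}(X_2)<R_{12}(X_1)\}.$$
By (1), $D_L\le F_1(L_t)/2$, $D_U\le F_3(U_t)/2$ and $F_1(L_t)+F_3(U_t)\ge1$. Hence
$$\Lambda(t)=\frac{F_3(U_t)-D_U}{F_1(L_t)-D_L}$$
is continuous, with values in $[0,\infty]$.

Let $\lambda_-(t)$ be the essential supremum of $\phi_3/\phi_1$ on $L_t$, and $\lambda_+(t)$ its essential infimum on $U_t$. Both are taken under $F_1+F_3$, with values $0$ and $\infty$ respectively on null sets. Then $\lambda_-\le\lambda_+$, $\lambda_-$ is left-continuous, and $\lambda_+$ is right-continuous.

At $t=\sup\{t':\lambda_-(t')\le\Lambda(t')\}$ we therefore have $\lambda_-(t)\le\Lambda(t)\le\lambda_+(t)$. The value $\lambda=\Lambda(t)$ is finite, because $F_1(L_t)=0$ forces $\lambda_+(t)<\infty$. Symmetrically, it is positive.

Fix this $t$ and write $V=\mathrm{VUS}(s_t)$. Put $f=\sqrt\lambda\,\phi_1$ and $h=\phi_3/\sqrt\lambda$. This rescaling leaves every product $[ijk]$ unchanged. We have $f\ge h$ on $L$ and $f\le h$ on $U$. Let $G=\max(f,h)$, $e=|f-h|$, and
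$$l=\int_LG,\qquad l'=\int_UG,\qquad d=\int_Le,\qquad d'=\int_Ue .$$

*Step 2: a common order on both sides.* Order the points by increasing $G/\phi_2\in[0,\infty]$. Break ties first by side, and then by decreasing $R_{12}$ in $L$ and increasing $R_{23}$ in $U$. Denote this order by $\prec$. By (1), within each side, points that are smaller for $\prec$ are placed closer to the split by $s_t$. Define
$$x(z)=\int_{L\cap\{\cdot\,\prec z\}}G,\qquad x'(z)=\int_{U\cap\{\cdot\,\prec z\}}G .$$

Below, $\mathbb E$ is integration against $F_2$, and $\mathbb E_L,\mathbb E_U$ are its restrictions to $L$ and $U$. Set $m=F_2(L)$ and $m'=F_2(U)$. Define $\bar x,\bar x'$ by $m\bar x=\mathbb E_Lx$ and $m'\bar x'=\mathbb E_Ux'$, with value $0$ on a null side. Let $y=x$ on $L$ and $y=-x'$ on $U$. The equation $\lambda=\Lambda(t)$ reads
$$l-l'=m\bar x-m'\bar x'=\mathbb Ey.\tag{4}$$

Under the measure $G\,d\mu$ on $L$, the variable $x$ is distributed as Lebesgue measure on $[0,l]$. Also, $\phi_2/G$ is nonincreasing along $\prec$. This gives the following property, and its analogue for $x'$ on $U$.

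(★) Under $\mathbb E_L$, the law of $x$ has a nonincreasing density, apart from a possible atom at $0$. It is thus a mixture of uniform laws on intervals $[0,b]$ with $0\le b\le l$.

*Step 3: an upper bound on $I-V$.* Take $z_1\succ z_2\succ z_3$.

If $z_1$ and $z_2$ are on different sides, $s_t$ places $z_3$ between them. It selects the product $G(z_1)G(z_2)\phi_2(z_3)$, which is the largest of the six.

If $z_1,z_2\in L$, it selects $[123]$. Here $[213]\le[123]$, $[321]\le[231]$ and $[312]\le[132]$. The shortfall is therefore at most
$$\max([132],[231])\le\phi_2(z_3)\,\big(G(z_1)G(z_2)-e(z_1)e(z_2)\big).$$
The case $z_1,z_2\in U$ is symmetric.

The integral of $e$ over $L\cap\{\cdot\succ z\}$ is at least $(d-x(z))_+$, and likewise on $U$. Integrating,
$$2(I-V)\le\mathbb E\big[(l-x)^2-(d-x)_+^2+(l'-x')^2-(d'-x')_+^2\big].\tag{5}$$

*Step 4: a lower bound on $V$.* For $z\in L$, the $f$-mass ranked below $z$ is $l-x$. The $h$-mass ranked above $z$ is at least $l'+(x-d)_+$. For $b\le l$,
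$$\int_0^b(l-x)(x-d)_+\,dx\ \ge\ \frac{(b-d)_+^3}{6}\ =\ \frac12\int_0^b(x-d)_+^2\,dx .$$
By (★) and symmetry,
$$2V\ge\mathbb E_L\big[2(l-x)l'+(x-d)_+^2\big]+\mathbb E_U\big[2(l'-x')l+(x'-d')_+^2\big].\tag{6}$$

*Step 5: conclusion.* Put
$$\kappa(u)=2lu-u^2+(d-u)_+^2,\qquad \tilde\kappa(u)=2l'u-u^2+(d'-u)_+^2 .$$
Subtracting (5) from (6) gives
$$4V-2I\ge-\mathbb E(y-l+l')^2+\mathbb E_L\big[(x-d)^2+\tilde\kappa(x')\big]+\mathbb E_U\big[(x'-d')^2+\kappa(x)\big].$$
By (4), the first term is $-\mathrm{Var}(y)$. Decomposing this variance by side yields
$$4V-2I\ge m(\bar x-d)^2+m'(\bar x'-d')^2+\mathbb E_L\tilde\kappa(x')+\mathbb E_U\kappa(x)-mm'(\bar x+\bar x')^2.\tag{7}$$

The product $mm'\bar x\bar x'$ is the integral of $x(z)x'(z')$ over $L\times U$ under $F_2\otimes F_2$. For fixed $z$, (★) bounds the integral of $x'(z')$ over $U\cap\{z'\prec z\}$ by $m'x'(z)/2$. Treating $\{z\prec z'\}$ in the same way, we get
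$$2mm'\bar x\bar x'\le m'l\,\mathbb E_Lx'+ml'\,\mathbb E_Ux.\tag{8}$$

Let $\epsilon=\min(d,\sqrt m\,\bar x)$ and $\epsilon'=\min(d',\sqrt{m'}\,\bar x')$. We claim that
$$\tilde\kappa(u)\ge m'lu+\epsilon'^2\qquad(0\le u\le l').\tag{9}$$
The left side is at least $2l'u-u^2+(\epsilon'-u)_+^2$, which is concave, so it suffices to check the endpoints for this function. Equality holds at $0$. At $l'$, (4) gives $m'l\le l-m\bar x=l'-m'\bar x'$, and hence
$$m'll'+\epsilon'^2\le l'^2-m'\bar x'(l'-\bar x')\le l'^2 .$$
This proves (9). Symmetrically, $\kappa(u)\ge ml'u+\epsilon^2$ on $[0,l]$.

Substituting these bounds and (8) into (7),
$$4V-2I\ge\big[m(\bar x-d)^2+m'\epsilon^2-mm'\bar x^2\big]+\big[m'(\bar x'-d')^2+m\epsilon'^2-mm'\bar x'^2\big].$$
The first bracket equals $(d-m\bar x)^2$ if $\epsilon=d$, and $m(\bar x-d)^2$ otherwise. The second is nonnegative for the same reason. Hence $V\ge I/2$.

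**Part 3: sharpness.** Example 2.3 with $\delta=\sqrt{2(1-v)}$ has $I=v$ and $\mathrm{VUS}^*\le\psi(v)$. Since $\psi$ is increasing, $\psi_3=\psi$ on $[1/2,1]$. Finally, $\psi(v)-v/2=(1-\delta)^2/2$ on this interval, and $\delta=1$ gives the ratio $1/2$. □

### Proof of Corollary 3.2

The laws of $(\phi,R^n_{12},R^n_{23},R^n_{13})$ under $\mu$ live on the compact set $[0,3]^3\times[0,1]^3$. From any subsequence, extract a weakly convergent one. Its limit defines a three-class problem on that set, with three uniform ranks. The law of $\phi$ is unchanged, so $I$ is unchanged.

Each AUC, and each $\mathrm{VUS}(s_t)$, is the integral of a bounded function against a power of this law. That function is almost everywhere continuous under the limit, because the ranks have no atoms. These quantities therefore converge. The limiting ranks are optimal, and Theorem 3.1 supplies a $t$ with $\lim\mathrm{VUS}(s_t^n)\ge\psi(I)$. □

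### Proof of Theorem 4.1

Let $n=(K-1)(K-2)/2$, and let $\sum'$ range over the $n$ pairs of non-adjacent labels.

*The guarantee.* Suppose that $I\ge1-\varepsilon$. The corner $\{(1-y_k)+(1-y_l)<\tau_{kl}\}$ of the cube misses $\mathcal N$ and has volume $\tau_{kl}^2/2$. So $\tau_{kl}\le\sqrt{2\varepsilon}$. Two distinct corners constrain at least three coordinates, and meet in volume $O(\varepsilon^{3/2})$. The Bonferroni and Cauchy–Schwarz inequalities give
$$\sum\nolimits'\tau_{kl}^2\le2\varepsilon+O(\varepsilon^{3/2}),\qquad\sum\nolimits'\tau_{kl}\le\sqrt{2n\varepsilon}+O(\varepsilon).$$

For each $z$, let $j$ maximize $\phi_j(z)$, and let $j'$ be a neighbor of $j$ with the largest density. Put $z$ in region $k=\min(j,j')$, and set $s(z)=k+R_{k,k+1}(z)$, with $R_{k,k+1}$ optimal.

For $i\notin\{j,j'\}$, we have $\phi_i=\min(\phi_i,\phi_j)$ if $|i-j|\ge2$, and $\phi_i=\min(\phi_i,\phi_{j'})$ otherwise. These pairs are distinct and non-adjacent. So the probability that some $X_i$ falls outside regions $i-1$ and $i$ is at most $\sum'\tau_{kl}$.

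If none does, $s$ fails only when some $R_{k,k+1}$ inverts $(X_k,X_{k+1})$. Each such event has probability at most $\varepsilon$. Thus $1-\mathrm{VUS}(s)\le\sqrt{2n\varepsilon}+O(\varepsilon)$.

*Sharpness.* Give each non-adjacent pair a common point of mass $\delta$ under both classes. Put the remaining mass of each class on a private point. If at most two observations are not private, the labels are ambiguous only when those two coincide. Hence $1-I\le n\delta^2/2+O(\delta^3)$.

Fix a score and a non-adjacent pair $k<l$. Let $Z_1,\dots,Z_K$ and $Z$ be independent scores of the private points and of the point shared by $k$ and $l$. If only $X_k$ is at that point, correct ordering requires $Z<Z_{k+1}$. If only $X_l$ is, it requires $Z>Z_{k+1}$. These two probabilities sum to at most $1$, so $1-\mathrm{VUS}^*\ge n\delta-O(\delta^2)$. Take $\delta=\sqrt{2\varepsilon/n}-C\varepsilon$, with $C$ large. □

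### Two lemmas for many classes

**Lemma A.1.** *Every problem admits weights $w_k\ge1$ such that $\mathrm{VUS}^*\ge\prod_kw_k^{-1}$ and*
$$\max_{y\in\mathcal N}\sum_kw_ky_k=\int\max_kw_k\phi_k\,d\mu=K .$$

*Proof.* Let $a$ maximize $\prod_ka_k$ over $\mathcal N$, and set $w_k=1/a_k$. The display is the first-order condition for $\sum_k\log a_k$. A classifier that achieves $a$, used as a score, has VUS at least $\prod_ka_k$. □

Let $(c_r)_{r\ge1}$ be a probability distribution with finite mean. In the associated *list model*, $X_k$ is a random subset of $\{1,\dots,K\}$. Draw $r$ with probability $c_r$, and then draw a uniform set of size $\min(r,K)$ containing $k$.

**Lemma A.2.** *In a list model, $\limsup_K(\mathrm{VUS}^*)^{1/K}\le a:=\sum_rc_r/r$.*

*Proof.* Here $\int\max_k\phi_k\,d\mu=K(a+o(1))$ and $\tau_{kl}=O(1/K)$. Given a score, cut its rank into $K$ equal intervals. Their preimages $P_1,\dots,P_K$ satisfy $\sum_kF_k(P_i)=1$. Cut the labels into $n=O(\sqrt K)$ consecutive blocks of size $O(\sqrt K)$.

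On the event of correct ordering, let $P_{i_b}$ contain the last observation of block $b$, and put $i_0=1$. Every observation of block $b$ then lies in $P_{i_{b-1}}\cup S_b$, where $S_b=\bigcup_{i_{b-1}<i\le i_b}P_i$.

There are at most $K^n$ nondecreasing sequences $(i_b)$. For each of them the sets $S_b$ are disjoint, so
$$\sum_b\sum_{k\in b}F_k(P_{i_{b-1}}\cup S_b)\le n+\int\max_k\phi_k\,d\mu+\sum_b\sum_{\{k,l\}\subset b}\tau_{kl}=K(a+o(1)).$$
By independence and the AM–GM inequality, $\mathrm{VUS}^*\le K^n(a+o(1))^K$. □

### Proof of Theorem 4.2

For $c<1$, put
$$H(c)=\sqrt{(1-c)e^c}=\exp\Big(-\frac12\sum_{j\ge2}\frac{c^j}{j}\Big),$$
and put $H(c)=0$ for $c\ge1$. The constant $c$ of the theorem satisfies $H(c)=v$.

*Upper bound.* Take the list model with $c_2=c'<c$ and $c_1=1-c'$. Draw an arc from $k$ to the false label in $X_k$, if there is one. All labelings compatible with the lists are equally likely, and there are $2^C$ of them, where $C$ is the number of cycles. So $I=\mathbb E2^{-C}$.

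The numbers of $j$-cycles, $j\ge2$, converge to independent Poisson variables with means $c'^j/j$, by the moment argument of Step 3 below. Their expectations are at most $2c'^j/j$, so long cycles are negligible. Hence $I\to H(c')>v$. Lemma A.2 gives $\limsup\psi_K(v)^{1/K}\le1-c'/2$. Now let $c'$ increase to $c$.

*Lower bound.* Consider problems with $I\ge v$ and $K\to\infty$, with the weights of Lemma A.1. Pass to a subsequence along which $\prod_kw_k^{-1/K}\to a$. We must show that $2(1-a)\le c$.

*Step 1: reduction to finitely many weights.* Let $Y$ be uniform on the cube, and let $W=\sum_kw_k$. By convexity, $\mathbb E(\sum_kw_kY_k/W)^{-1/2}\le2$. Markov's inequality gives
$$v\le\mathbb P\Big\{\sum_kw_kY_k\le K\Big\}\le2\sqrt{K/W}.$$
So $W\le4K/v^2$, and in particular $a>0$.

Fix $B\ge e$ and $\eta>0$. Delete the classes with $w_k>B$, and round the other weights down to powers of $1+\eta$. Group the classes by weight. Along a further subsequence the group proportions converge; delete the groups whose limit is zero.

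These operations lower $\sum_k\log w_k$ by at most
$$K\big(4v^{-2}B^{-1}\log B+\eta+o(1)\big),$$
and they remove at most $K(4v^{-2}B^{-1}+o(1))$ classes. Apply AM–GM, counting each deleted class with weight $1$. For large $K$, the remaining problem satisfies
$$I\ge v,\qquad\int\max_kw_k\phi_k\,d\mu\le K,\qquad W:=\sum_kw_k\ge K/(a+\eta'),$$
where $\eta'$ can be made arbitrarily small through the choice of $B$ and $\eta$.

*Step 2: reduction to symmetric lists.* For a nonempty set $S$ of remaining labels, let $\nu(S)$ be the $\mu\otimes\mathrm{Leb}$ measure of
$$\big\{(z,t):\ t>0,\ \{k:w_k\phi_k(z)>t\}=S\big\}.$$
Then $\sum_{S\ni k}\nu(S)=w_k$ and $\sum_S\nu(S)\le K$.

Consider the problem in which class $k$ produces each list $S\ni k$ with probability $\nu(S)/w_k$. It is at least as informative as the original one. Indeed, drawing $(z,t)$ from the cell of $S$ and keeping $z$ reproduces $F_k$. Its region is the Minkowski sum
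$$\sum_S\nu(S)\,\mathrm{conv}\big(\{0\}\cup\{e_k/w_k:k\in S\}\big).$$

Averaging $\nu$ over permutations within groups replaces this body by a Minkowski average of congruent copies. By the Brunn–Minkowski inequality, the volume does not decrease. We may thus assume that $\nu$ is invariant under these permutations.

All labelings compatible with the observed lists have the same likelihood. Therefore $v\le\mathbb E[1/Z]$, where $Z$ is the number of such labelings.

*Step 3: counting cycles.* From each $k$, with list $S$, draw arcs to $\min(2,|S|-1)$ distinct elements of $S\setminus\{k\}$, chosen uniformly. Let $p_{kl}=\mathbb P\{k\to l\}$. Then $w_kp_{kl}$ is symmetric in $(k,l)$, and
$$\sum_{k,l}w_kp_{kl}=\sum_S\nu(S)\,|S|\min(2,|S|-1)\ge2\sum_S\nu(S)(|S|-1)\ge2(W-K).$$

Let $M_{\alpha\beta}\in[0,2]$ be the limit, along a subsequence, of the expected number of arcs from a vertex of group $\alpha$ into group $\beta$. The matrix $M$ is self-adjoint for the inner product weighted by each group's limiting share of $W$. Its eigenvalues are therefore real. The Rayleigh quotient of the constant vector shows that its Perron eigenvalue satisfies
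$$\rho\ge2(1-a-\eta').$$

Out-neighborhoods are independent and invariant under permutations within groups, and each group has size of order $K$. A given subgraph with $b$ arcs is thus present with probability $O(K^{-b})$. A union of distinct cycles that are not vertex-disjoint has more arcs than vertices, so its expected number of copies is $O(1/K)$. For vertex-disjoint cycles, the probabilities of the arcs multiply.

By the method of factorial moments, the numbers of cycles of lengths $j=2,\dots,n$ converge to independent Poisson variables with means $\mathrm{tr}(M^j)/j$. With probability tending to one, these cycles are disjoint.

Labels can be shifted independently along disjoint cycles, so $C$ disjoint cycles give $Z\ge2^C$. Letting $K\to\infty$ and then $n\to\infty$, we obtain
$$v\le\exp\Big(-\frac12\sum_{j\ge2}\frac{\mathrm{tr}(M^j)}{j}\Big).$$

All terms of the series are nonnegative. If $\rho\ge1$, the even terms have an infinite sum, which is impossible. So every eigenvalue $\lambda$ lies in $(-1,1)$, and contributes $-\log(1-\lambda)-\lambda\ge0$ to the series. Keeping only $\rho$ gives $v\le H(\rho)$, that is, $\rho\le c$. Letting $\eta'\to0$ finishes the proof. □

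### Proof of Theorem 4.3

*Lower bound.* Take the weights of Lemma A.1, and let $a=\prod_kw_k^{-1/K}$. Put $g(\theta)=(1-e^{-\theta})/\theta$. The function $t\mapsto\log g(e^t)$ is concave, since its derivative is $\theta/(e^\theta-1)-1$ at $\theta=e^t$. For $Y$ uniform on the cube and any $\theta>0$,
$$I\le\mathbb E\exp\Big(\theta a\big(K-\sum_kw_kY_k\big)\Big)=e^{\theta aK}\prod_kg(\theta aw_k)\le\big(e^{\theta a}g(\theta)\big)^K .$$
Thus $I^{1/K}\le\Phi(a)$, while $\mathrm{VUS}^*\ge a^K$.

*Upper bound.* Fix $a\in(\Phi^{-1}(u),1/2)$. Choose $\theta>0$ such that the density $e^{-\theta y}/g(\theta)$ on $[0,1]$ has mean $a$. Its quantile function is
$$Q(t)=-\frac1\theta\log\big(1-(1-e^{-\theta})t\big)=\sum_{r\ge2}c_rt^{r-1},\qquad c_r=\frac{(1-e^{-\theta})^{r-1}}{(r-1)\,\theta}.$$
The $c_r$ are positive, with $\sum c_r=Q(1)=1$ and $\sum c_r/r=\int_0^1Q=a$. In the associated list model, Lemma A.2 gives $\limsup(\mathrm{VUS}^*)^{1/K}\le a$. It remains to bound $I$ from below.

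Each list has the same probability under all the classes it contains; call this its mass. By the max-flow min-cut theorem, a vector $y\ge0$ belongs to $\mathcal N$ if, for every $S$, the sum $\sum_{k\in S}y_k$ is at most the total mass of the lists that meet $S$. With $\sigma=|S|/K$, that mass is at least
$$K\sum_r\frac{c_r}{r}\big(1-(1-\sigma)^r\big)=K\int_{1-\sigma}^1Q\ \ge\ a|S| .$$

Fix $\eta>0$, and draw $y_1,\dots,y_K$ independently with quantile function $Q$. With probability tending to one, the empirical quantile function is uniformly within $\eta$ of $Q$. On this event, for every $S$,
$$\sum_{k\in S}y_k\le K\int_{1-\sigma}^1Q+\eta|S|,$$
so $y/(1+\eta/a)\in\mathcal N$. On the same event, the joint density of $y$ is at most $\big(e^{\theta(a-\eta)}g(\theta)\big)^{-K}$. Therefore
$$I\ge(1-o(1))\left(\frac{e^{\theta(a-\eta)}g(\theta)}{1+\eta/a}\right)^K.$$
Letting $\eta\to0$ gives $\liminf I^{1/K}\ge\Phi(a)>u$. Hence $\limsup\psi_K(u^K)^{1/K}\le a$, and we let $a$ decrease to $\Phi^{-1}(u)$.

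Finally, $\Phi(a)\le ea$ gives $\mathrm{VUS}^*\ge e^{-K}I$ for every problem. The list models above satisfy $\limsup(\mathrm{VUS}^*/I)^{1/K}\le a/\Phi(a)$, which tends to $1/e$ as $a\to0$. □
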